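\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\title{\bf Landmark-Inertial SLAM Observer Design\\ Without an Auxiliary Gravity State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the auxiliary gravity state in the landmark-inertial Simultaneous Localization and Mapping (SLAM) observer of Boughellaba, Berkane and Tayebi is needed for almost global convergence. As in their work, the measurements are exact and all landmarks are visible. Deleting the state leaves a constant-gain invariant observer on $SE_{2+n}(3)$ whose attitude and translation errors form a feedback loop. Suppose that the gains act through a weighted mean of the innovations and that the position--velocity loop has damping ratio at least $1/2$. We prove that this observer is then almost globally asymptotically stable for every attitude gain that makes it locally exponentially stable, that is, up to the Routh--Hurwitz limit. For smaller damping we cover more than three quarters of that range. For general gains the implication is false: with two landmarks, a stable periodic orbit can coexist with the exponentially stable equilibrium. Nevertheless, every stabilizing gain matrix of the extended observer can be realized on $SE_{2+n}(3)$, in the horizontal linearization and with almost global stability, by applying the attitude correction about shifted centres.
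\end{abstract}

\section{Introduction}
A robot in an unknown environment has to estimate its own motion together with a map. When it carries an Inertial Measurement Unit (IMU) and measures the relative positions of landmarks, the task is called landmark-inertial Simultaneous Localization and Mapping (SLAM). Invariant Kalman filters exploit the Lie group structure of such problems and come with local guarantees \cite{BB15,BB17}. Sensor-based Kalman filters are globally stable, but they work in the body frame and propagate a covariance matrix \cite{Lou}. Geometric observers use constant gains, and the early designs required a velocity measurement \cite{MH}.

With an IMU, a tilt error drives the velocity error through gravity, and the resulting position error drives the tilt correction. The almost global designs for this problem break that loop. Boughellaba, Berkane and Tayebi \cite{BBT}, following \cite{WBT}, estimate the known gravity vector as an additional state. The translational error then obeys a linear system with matrix $A-LC$, and every gain $L$ for which this matrix is Hurwitz gives almost global asymptotic stability (AGAS). The same device is used for visual-inertial odometry in \cite{BTFB}. Saha, van Goor, Franchi and Banavar \cite{Saha} obtained AGAS with no additional state for a four-parameter family of gains. They apply the attitude correction about shifted centres, chosen so that the error dynamics are again a cascade; see \cite{Saha2} for an extension with satellite measurements.

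The loop also appears, with one integrator fewer, in velocity-aided attitude estimation. The invariant observer of \cite{BMR} was proved to be locally stable. Hua, Martin and Hamel \cite{HMH} proved AGAS by using an anisotropic correction together with either a gain restriction that forces real poles or an additional quadratic term.

In the present paper we ask what happens if the gravity state of \cite{BBT} is simply deleted and the loop is left closed. We obtain three results.
\begin{enumerate}
\item For gains that act through a weighted mean of the innovations, the linearized loop has characteristic polynomial $s^3+l_1s^2+l_2s+l_3$. If $l_1^2\ge l_2$, local exponential stability implies AGAS, on the whole range $0<l_3<l_1l_2$ (Theorem~\ref{thm1}). If $l_1^2<l_2$, we prove this for $l_3<l_1l_2-l_1^3/4$ and leave the rest of the range open.
\item For general gains, local exponential stability does not imply AGAS, already with two landmarks (Proposition~\ref{pro1}).
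\item With suitably shifted centres, every Hurwitz matrix $A-LC$ is the horizontal linearization of an AGAS observer with no auxiliary state (Theorem~\ref{thm2}). This extends the conclusion of \cite{Saha} to all the gains allowed in \cite{BBT}.
\end{enumerate}
The first result is the main one. Its proof shows that, in the limit, the tilt error can pass through $90^\circ$ in one direction only, and then uses a different dissipation argument on each hemisphere.

\section{Preliminaries}
We write $\mathbb S^2$ for the unit sphere in $\R^3$, $SO(3)$ for the rotation group, $[x]_\times y=x\times y$, and $\one\in\R^n$ for the column of ones. For $u\in\mathbb S^2$, let $P_u:=I_3-uu^\top$. The group $SE_{2+n}(3)$ consists of a rotation and $2+n$ vectors of $\R^3$. A matrix with $m$ columns acts on $(\R^3)^m$ blockwise, so we omit Kronecker products with $I_3$. Convolution is denoted by $*$.

An equilibrium is AGAS if it is stable and attracts all initial conditions outside a set of measure zero. We abbreviate locally exponentially stable as LES. A solution is \emph{entire} if it is defined and bounded on all of $\R$. The $\omega$-limit set of a bounded solution is compact and is a union of entire solutions. Besides Barbalat's lemma, we use two standard facts about smooth vector fields.
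\begin{itemize}
\item[(F1)] If the linearization at an equilibrium has an eigenvalue with positive real part, the initial conditions attracted to it have measure zero. This follows from the centre-stable manifold theorem \cite{Shub}.
\item[(F2)] A periodic orbit attracts a neighbourhood of itself if $1$ is a simple Floquet multiplier and all other multipliers have modulus less than $1$ \cite{Hart}.
\end{itemize}

\section{Problem Statement}
A rigid body with attitude $R\in SO(3)$, position $p$ and velocity $v$ observes $n\ge1$ static landmarks $p_i$:
\begin{equation}\label{plant}
\dot R=R[\omega^{\mathcal B}]_\times,\quad \dot p=v,\quad \dot v=g+Ra^{\mathcal B},\quad \dot p_i=0,\quad y_i=R^\top(p-p_i).
\end{equation}
The gravity vector $g\neq0$ is known. The IMU signals $\omega^{\mathcal B},a^{\mathcal B}$ and all the $y_i$ are measured exactly and continuously. The state is observable only up to a translation and a rotation about $g$.

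With the innovations $z_j:=\hat Ry_j-\hat p+\hat p_j$, the observer of \cite{BBT} is
\begin{subequations}\label{ext}
\begin{align}
\dot{\hat R}&=\hat R[\omega^{\mathcal B}]_\times+[\sigma]_\times\hat R,&
\dot{\hat p}&=\sigma\times\hat p+\hat v+\textstyle\sum_jk_j^pz_j,\label{exta}\\
\dot{\hat v}&=\sigma\times\hat v+\hat g+\hat Ra^{\mathcal B}+\textstyle\sum_jk_j^vz_j,&
\dot{\hat p}_i&=\sigma\times\hat p_i+\textstyle\sum_j\Gamma_{ij}z_j,\\
\dot{\hat g}&=\sigma\times\hat g+\textstyle\sum_jk_j^gz_j,&
\sigma&=k^R\,\hat g\times g .
\end{align}
\end{subequations}
Here $k^R>0$, $\Gamma\in\R^{n\times n}$, and $k_j^p,k_j^v,k_j^g$ are the entries of $K_p,K_v,K_g\in\R^n$. The errors in the relative landmark positions, the velocity and gravity obey a linear system with matrix
\begin{equation}\label{ALC}
A-LC=\begin{bmatrix}A_0&B\\-K&0\end{bmatrix},\qquad
A_0:=\begin{bmatrix}\Gamma-\one K_p^\top&\one\\-K_v^\top&0\end{bmatrix},\quad
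B:=\begin{bmatrix}0_{n\times1}\\1\end{bmatrix},\quad
K:=\begin{bmatrix}K_g^\top&0\end{bmatrix}.
\end{equation}
By \cite[Theorem 1]{BBT}, the observable error is AGAS whenever $A-LC$ is Hurwitz. Our objective is to determine when this conclusion survives the removal of $\hat g$.

\section{Observer Design}
Freeze $\hat g$ at $g$, and choose $\sigma$ so that it cancels the horizontal part of the correction of $\hat g$. We also allow a constant \emph{shift} $b\in\R^{n+1}$ of the centres of rotation, an idea taken from \cite{Saha}. The resulting observer on $SE_{2+n}(3)$ consists of \eqref{exta} and
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat v}&=\sigma\times(\hat v-b_{n+1}g)+g+\hat Ra^{\mathcal B}+\textstyle\sum_jk_j^vz_j,\\
\dot{\hat p}_i&=\sigma\times(\hat p_i+b_ig)+\textstyle\sum_j\Gamma_{ij}z_j,\qquad
\sigma=\|g\|^{-2}\big(\sum_jk_j^gz_j\big)\times g .
\end{aligned}
\end{equation}
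For $b=0$ this is the usual invariant observer with constant scalar gains. We call it the \emph{direct observer}.

Let $\tilde R:=R\hat R^\top$, $\tilde p:=p-\tilde R\hat p$, $\tilde v:=v-\tilde R\hat v$ and $\tilde p_i:=p_i-\tilde R\hat p_i$. Define
\[
\bar g:=g/\|g\|,\qquad u:=\tilde R\bar g,\qquad w:=u-\bar g,\qquad
\xi:=(\tilde p-\tilde p_1,\dots,\tilde p-\tilde p_n,\tilde v)/\|g\| .
\]
One has $\dot{\tilde R}=-\tilde R[\sigma]_\times$, $\tilde Rz_j=\tilde p-\tilde p_j$ and $\sigma\times g=-P_{\bar g}\sum_jk_j^gz_j$. In particular, $\tilde R(\sigma\times g)=-\|g\|\dot u$. Differentiating the errors gives the autonomous system
\begin{equation}\label{err}
\dot\xi=A_0\xi-Bw-b\dot u,\qquad \dot u=P_u\eta,\qquad \eta:=K\xi,
\end{equation}
on $(\R^3)^{n+1}\times\mathbb S^2$. The desired equilibrium is $E_+:=(0,\bar g)$. Set
\[
G(s):=K(sI-A_0)^{-1}(B+sb),\qquad F(s):=s+G(s),\qquad
A_H:=\begin{bmatrix}A_0-bK&B\\-K&0\end{bmatrix}.
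\]
The transfer function from $w$ to $\eta$ is $-G$. Subtracting $b$ times the last row of $sI-A_H$ from the other rows, and taking a Schur complement, one finds
\begin{equation}\label{det}
\det(sI-A_H)=\det(sI-A_0)\,F(s),\qquad
\frac1{F(s)}=\begin{bmatrix}0&1\end{bmatrix}(sI-A_H)^{-1}\begin{bmatrix}b\\1\end{bmatrix}.
\end{equation}

\begin{lem}\label{lem1}
The equilibrium $E_+$ is LES if and only if $A_0$ and $A_H$ are Hurwitz. In that case all solutions of \eqref{err} are bounded for $t\ge0$, and there is exactly one other equilibrium $E_-$. It has $u=-\bar g$ and attracts a set of measure zero.
\end{lem}
\begin{proof}
The linearization at $E_+$ has matrix $A_0$ in the vertical direction. In each horizontal direction it has matrix $A_H$, in the coordinates $(\xi,-w)$. This proves the first claim.

Suppose that both matrices are Hurwitz. Then $\xi+bw$ solves a stable linear system driven by the bounded signal $w$, so solutions are bounded. By \eqref{det}, $F(0)>0$. At an equilibrium $\eta=-F(0)w$, so $P_u\bar g=0$ and $u=\pm\bar g$, and $u$ determines $\xi$. At $E_-$ one has $u^\top\eta=-2F(0)$, and the horizontal linearization has characteristic polynomial $\det(sI-A_0)(F(s)-2F(0))$. This polynomial is monic and negative at $s=0$, so it has a positive root and (F1) applies.
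\end{proof}

The next lemma adapts the classical Popov-type argument for pendulum-like systems \cite{YLG} to the sphere.

\begin{lem}\label{lem2}
Let $A_0$ and $A_H$ be Hurwitz, and suppose that $\operatorname{Im}F(i\omega)/\omega\ge\delta>0$ for all $\omega\ne0$. Then every solution of \eqref{err} converges to $E_+$ or $E_-$, and $E_+$ is AGAS.
\end{lem}
\begin{proof}
The variable $\zeta:=\xi-A_0^{-1}Bw$ satisfies $\dot\zeta=A_0\zeta-(b+A_0^{-1}B)\dot u$ and $\eta=K\zeta-F(0)w$. Hence
\[
\|\dot u\|^2=\dot u^\top\eta=\dot u^\top K\zeta-\tfrac12F(0)\tfrac{d}{dt}\|w\|^2 .
\]
The transfer function from $\dot u$ to $K\zeta$ is $(G(0)-G(s))/s$. On the imaginary axis its real part is $1-\operatorname{Im}F(i\omega)/\omega\le1-\delta$. The free response of $\zeta$ decays exponentially, and $\dot u$ is bounded. Plancherel's theorem, applied to $\dot u$ truncated to $[0,T]$, therefore gives $\delta\int_0^T\|\dot u\|^2dt\le C_0$ with $C_0$ independent of $T$. By Barbalat's lemma $\dot u\to0$. It follows that $\zeta\to0$ and $P_u\bar g\to0$, and Lemma~\ref{lem1} completes the proof.
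\end{proof}

We say that the gains are of \emph{mean type} if, for some $\mu\in\R^n$ with $\mu^\top\one=1$ and some scalars $l_1,l_2,l_3$,
\begin{equation}\label{mean}
\mu^\top(\one K_p^\top-\Gamma)=l_1\mu^\top,\qquad K_v=l_2\mu,\qquad K_g=l_3\mu .
\end{equation}
This holds for all gains when $n=1$. For any $n$ it holds for all gains that are invariant under relabelling of the landmarks, and these cost $O(n)$ operations per step.

Under \eqref{mean}, the subspace $\{(x,0):\mu^\top x=0\}$ is invariant under $A_0$ and is annihilated by $K$. Let $\chi$ be the characteristic polynomial of $A_0$ on this subspace. For $b=0$, passing to the quotient gives
\begin{equation}\label{cubic}
\begin{gathered}
G(s)=\frac{l_3}{s^2+l_1s+l_2},\qquad \det(sI-A_0)=\chi(s)(s^2+l_1s+l_2),\\
\det(sI-A+LC)=\chi(s)(s^3+l_1s^2+l_2s+l_3).
\end{gathered}
\end{equation}
Thus $A-LC$ is Hurwitz if and only if $\chi$ is Hurwitz, $l_1,l_2>0$ and $0<l_3<l_1l_2$. In that case $A_0$ is Hurwitz too. We can now state the main result.

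\begin{thm}\label{thm1}
Consider \eqref{err} with $b=0$ and gains of mean type. Suppose that
\[
\text{\rm(i)}\ \ l_1^2\ge l_2\qquad\text{or}\qquad\text{\rm(ii)}\ \ l_3<l_1l_2-l_1^3/4 .
\]
If $A-LC$ is Hurwitz, or equivalently if $E_+$ is LES, then every solution converges to $E_+$ or $E_-$, and $E_+$ is AGAS.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

Condition (i) says that the position--velocity loop $s^2+l_1s+l_2$ has damping ratio at least $1/2$. It does not involve the attitude gain $l_3$. The bound $l_1l_2$ on this gain cannot be increased, since $E_+$ is unstable for $l_3>l_1l_2$. Lemma~\ref{lem2} does not reach this bound. For $l_1^2\ge2l_2$ its hypothesis holds only when $l_3<l_2^2/l_1$, which falls short by the arbitrarily large factor $l_1^2/l_2$.

\begin{rmk}\label{rmk1}
We do not know whether AGAS holds when $l_1^2<l_2$ and $l_1l_2-l_1^3/4\le l_3<l_1l_2$. All these gains have a pair of poles with damping ratio below $0.09$. To see this, scale time so that $l_2=1$, and factor the cubic as $(s+r)(s^2+r_1s+r_0)$. Then $l_1=r+r_1<1$ and $r_1(1+r^2)=l_1-l_3\le l_1^3/4$. Hence $r\ge3l_1/4$, $r_1\le4/25$ and $r_0=1-rr_1\ge21/25$, so that $r_1/(2\sqrt{r_0})<0.09$.
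\end{rmk}

Section~\ref{sec:ex} shows that the direct observer can fail when the gains are not of mean type. A suitable shift repairs every such case, as well as those of Remark~\ref{rmk1}.

\begin{thm}\label{thm2}
Let $(K_p,K_v^*,K_g,\Gamma^*)$ be any gains whose matrix \eqref{ALC}, denoted by $A^*$, is Hurwitz. There is a shift $b\in\R^{n+1}$ such that, with
\[
K_v=K_v^*-b_{n+1}K_g,\qquad \Gamma=\Gamma^*+(b_1,\dots,b_n)^\top K_g^\top,
\]
the equilibrium $E_+$ of \eqref{err} is AGAS and LES, and its horizontal linearization is $A^*$. The vertical poles are eigenvalues of $A^*$, except for at most one real pole, which can be made arbitrarily fast.
\end{thm}
\begin{proof}
These gains give $A_H=A^*$ for every $b$. Let $\Pi$ be the characteristic polynomial of the observable part of the pair $([\,0\ \ 1\,],A^*)$. It has degree $d\ge1$ and divides $\det(sI-A^*)$. By the observable canonical form, for every real monic polynomial $N$ of degree $d-1$ there is an input vector with transfer function $N/\Pi$. Its last entry is $1$ because $N$ is monic, so it has the form $(b,1)$. For this $b$, \eqref{det} gives
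\[
F=\Pi/N,\qquad \det(sI-A_0)=\det(sI-A^*)\,N/\Pi .
\]
If $\Pi$ has a real root $-r$, take $N=\Pi/(s+r)$, so that $F=s+r$. Otherwise take a real quadratic factor $s^2+r_1s+r_0$ of $\Pi$, any $r>r_0/r_1$, and $N=(s+r)\Pi/(s^2+r_1s+r_0)$. Then
\[
\frac{\operatorname{Im}F(i\omega)}{\omega}=\frac{\omega^2+r_1r-r_0}{\omega^2+r^2}
\]
has a positive lower bound. In both cases $A_0$ is Hurwitz with the stated eigenvalues, and Lemma~\ref{lem2} applies.
\end{proof}

The cascade of \cite{Saha} is an instance of the case $F=s+r$. In both theorems, convergence to $E_+$ is eventually exponential. The derivatives $\dot{\tilde R}=-\tilde R[\sigma]_\times$ and $\dot{\tilde p}=\tilde v-\sum_jk_j^p(\tilde p-\tilde p_j)$ are therefore integrable. Hence $\tilde R\to R^*$ with $R^*g=g$, and $\tilde p$ and all the $\tilde p_i$ tend to one constant $p^*$. The pose and the map are thus recovered up to the unobservable constants.

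\section{Example}\label{sec:ex}
In this section we construct gains for which the direct observer can settle into a permanent coning motion, although \eqref{ext} is AGAS with the same gains.

\begin{pro}\label{pro1}
For $n=2$ and $b=0$, there are gains for which $A-LC$ is Hurwitz, $E_+$ is LES, and \eqref{err} has an attracting periodic orbit. In particular, $E_+$ is not AGAS.
\end{pro}
\begin{proof}
For small $\epsilon>0$, let $d_1=2-\epsilon$, $d_2=2-\epsilon d_1$, $d_3=d_1-\epsilon^2$ and
\[
D=s^3+d_1s^2+d_2s+d_3,\qquad \Pi=(s^2+1)(s+1)^2 .
\]
The polynomial $\Pi-(s+\epsilon)D$ has the form $n_1s+n_0$. Choose
\[
K_p=0,\quad
\Gamma=-\begin{bmatrix}d_1-d_2&d_2\\d_1-d_2-1&d_2\end{bmatrix},\quad
K_v=\begin{bmatrix}-d_3\\d_3\end{bmatrix},\quad
K_g=\begin{bmatrix}n_1-n_0\\n_0\end{bmatrix}.
\]
The difference $\theta:=\xi_2-\xi_1$ satisfies $\dot\theta=\xi_1$, $D(d/dt)\theta=-w$ and $\eta=n_1\dot\theta+n_0\theta$. Hence $\det(sI-A_0)=D$, which is Hurwitz, and $F+\epsilon=\Pi/D$. The characteristic polynomial of $A-LC$ is $\Pi-\epsilon D=s^4+a_1s^3+\dots+a_4$. Its coefficients are positive, and $a_1a_2a_3-a_3^2-a_1^2a_4=3\epsilon^2+O(\epsilon^3)$. So it is Hurwitz for small $\epsilon$, and $E_+$ is LES.

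Identify the horizontal plane with $\mathbb C$, and write $\dot u=\eta-\lambda u$, where $\lambda=u^\top\eta$ enforces $\|u\|=1$. Since $F(i)=-\epsilon$, there is a periodic solution with
\[
\lambda=\epsilon,\qquad u=(\rho\,\ee^{it},c),\qquad c=\frac{F(0)}{F(0)+\epsilon},\qquad \rho^2=1-c^2=4\epsilon+O(\epsilon^2).
\]
It is an equilibrium in the frame that rotates about $\bar g$ at unit rate. Linearize in that frame, treating the variation of $\lambda$ as an input and that of $-\|u\|^2/2$ as an output. This gives a system of order $12$ with characteristic polynomial $\Pi(s)\Pi(s+i)\Pi(s-i)$ and transfer function
\[
c^2H(s)+\tfrac12\rho^2\big(H(s+i)+H(s-i)\big),\qquad H:=D/\Pi .
\]
Its relative degree is one, and the linearization of \eqref{err} is its zero dynamics. The Floquet exponents are therefore the $11$ roots of
\[
X(s)=c^2D(s)\Pi(s+i)\Pi(s-i)+\tfrac12\rho^2\Pi(s)\big(D(s+i)\Pi(s-i)+D(s-i)\Pi(s+i)\big).
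\]
At $\epsilon=0$ one has $X=s^2(s^2+4)(s^2+2s+2)^2(s^3+2s^2+2s+2)$, so only the roots near $0$ and $\pm2i$ need attention.

Since $\Pi'(\pm i)=-4$, one has $X(0)=0$ and $X'(0)=-4\rho^2\operatorname{Re}D(i)=4\rho^2\epsilon^2>0$, while $X''(0)\to64$. Thus $0$ is a simple root and the other small root is negative. The root near $2i$ is
\[
2i-\frac{\rho^2}{2}\,\frac{D(i)\Pi(2i)}{\Pi'(i)D(2i)}\bigg|_{\epsilon=0}+o(\rho^2)
=2i-\frac{\rho^2}{2}\,\frac{i(9-12i)}{4(6+4i)}+o(\rho^2).
\]
Its real part is $-\frac{27}{104}\rho^2+o(\rho^2)<0$, and the root near $-2i$ is its conjugate. The claim follows from (F2).
\end{proof}

\section{Conclusions}
With exact measurements of all landmarks, the auxiliary gravity state is not needed for almost global convergence. For gains of mean type with position--velocity damping ratio at least $1/2$, it can be deleted without reducing the Hurwitz range of gains. For general gains, deletion can create a stable periodic error, but a constant shift with a rank-one change of the gains always gives AGAS. The auxiliary state keeps one advantage: with it, the translational error converges from every initial condition. Whether Theorem~\ref{thm1} extends to the lightly damped gains of Remark~\ref{rmk1} remains open.

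\section*{Appendix: Proof of Theorem \ref{thm1}}
By \eqref{cubic} and Lemma~\ref{lem1}, $E_+$ is LES exactly when $A-LC$ is Hurwitz. Assume this from now on. One has
\[
\frac{\operatorname{Im}F(i\omega)}{\omega}=1-\frac{l_1l_3}{(\omega^2-l_2+l_1^2/2)^2+l_1(l_1l_2-l_1^3/4)},
\]
so case (ii) follows from Lemma~\ref{lem2}.

For case (i), multiply time by $\sqrt{l_2}$ and divide $\eta$ by $\sqrt{l_2}$. With $\alpha:=l_1/\sqrt{l_2}$ and $\kappa:=l_3/l_2^{3/2}$, the pair $(\eta,u)$ satisfies
\begin{equation}\label{core}
\ddot\eta+\alpha\dot\eta+\eta=-\kappa w,\qquad \dot u=\eta-\lambda u,\qquad \lambda:=u^\top\eta,
\end{equation}
where $\alpha\ge1$ and $0<\kappa<\alpha$. Let $c:=\bar g^\top u$, $h:=1-c=\|w\|^2/2\in[0,2]$ and $q:=\bar g^\top\eta$. The vertical part of \eqref{core} is
\begin{equation}\label{vert}
\dot h=\lambda c-q,\qquad \ddot q+\alpha\dot q+q=\kappa h .
\end{equation}
Define
\[
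V:=\frac{1}{2\kappa}\|\dot\eta\|^2+\frac12\Big(\frac1\kappa+\alpha\Big)\|\eta\|^2+\eta^\top\dot\eta+w^\top\eta+\kappa h .
\]
Using $\dot u^\top\eta=\|\eta\|^2-\lambda^2$ and $\dot h=w^\top\eta-\lambda h$, one obtains
\begin{equation}\label{Vdot}
\dot V=-\lambda^2-\kappa\lambda h-(r-1)\|\dot\eta\|^2,\qquad r:=\alpha/\kappa>1 .
\end{equation}
The term $\kappa\lambda h$ has no sign, and the coefficient $r-1$ vanishes at the Routh--Hurwitz limit. We therefore treat the two hemispheres separately.

Let $\varphi$ be the impulse response of $1/(s^2+\alpha s+1)$, so that $\int_0^\infty\varphi=1$. Along an entire solution all derivatives are bounded, and
\begin{equation}\label{conv}
\eta=\kappa\bar g-\kappa\,\varphi*u,\qquad q=\kappa\,\varphi*h .
\end{equation}
The first lemma shows that the equator $h=1$ is crossed only towards $E_+$.

\begin{lem}\label{lem3}
Along an entire solution of \eqref{core}, $h(t)=1$ implies $\dot h(t)<0$.
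\end{lem}
\begin{proof}
By \eqref{vert}, it suffices to show that $q(t)>0$. If $\alpha\ge2$, then $\varphi>0$ on $(0,\infty)$, and this follows from \eqref{conv}.

Let $1\le\alpha<2$. Then $\varphi(\tau)=\ee^{-\alpha\tau/2}\sin(\nu\tau)/\nu$ with $\nu=\sqrt{1-\alpha^2/4}$. The areas of its successive lobes have ratio $\ee^{-\pi\alpha/(2\nu)}$, so its negative part has mass $m=1/(\ee^{\pi\alpha/(2\nu)}-1)$. Since $\pi/(2\nu)\ge\pi/\sqrt3>\ln6$, and $6^\alpha-1\ge5\alpha^2$ for $\alpha\ge1$,
\begin{equation}\label{mass}
m\le\frac1{5\alpha^2},\qquad \int_0^\infty|\varphi|=1+2m\le\frac75 .
\end{equation}
This limits the speed at which $h$ can grow. Indeed, $\|P_u\bar g\|=\sqrt{1-c^2}\le1-c^2/2$, so \eqref{conv} gives, at all times,
\[
\dot h=-\bar g^\top P_u\eta\le\kappa\Big(\tfrac75\sqrt{1-c^2}-(1-c^2)\Big)\le\alpha\Big(\tfrac25+\tfrac3{10}c^2\Big).
\]
Thus $f(\tau):=c(t-\tau/\alpha)$ satisfies $f(0)=0$ and $f'\le\frac25+\frac3{10}f^2$. The function $\bar f(\tau):=2\tau/5+\tau^3/40$ satisfies the reverse differential inequality on $[0,2]$, because $0\le\bar f\le\tau/2$ there. By comparison,
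\[
h(t-\tau/\alpha)\ge1-\bar f(\tau)\ge0,\qquad 0\le\tau\le2 .
\]
For $\tau\in[0,2]$, the quotient $\sin(\beta\tau)/\beta$ is nonincreasing in $\beta\in(0,\sqrt3/2]$. As $\nu/\alpha\le\sqrt3/2$, it follows that
\[
\varphi(\tau/\alpha)\ge\alpha^{-1}\varphi_1(\tau)\ge0,\qquad
\varphi_1(\tau):=\tfrac2{\sqrt3}\,\ee^{-\tau/2}\sin(\sqrt3\tau/2).
\]
In \eqref{conv}, use these bounds on $[0,2/\alpha]$, the bound $h\le2$ where $\varphi<0$, and $h\ge0$ elsewhere. With \eqref{mass} this gives $q(t)\ge\kappa\alpha^{-2}(J-2/5)$, where
\[
J:=\int_0^2\varphi_1(1-\bar f)\,d\tau
=\frac34+\frac{1}{20\,\ee}\Big(11\cos\sqrt3-\frac{29}{\sqrt3}\sin\sqrt3\Big)=0.4135\ldots
\]
Hence $q(t)>0$.
\end{proof}

\begin{lem}\label{lem4}
If an entire solution of \eqref{core} has $h\ge1$ at all times, then $h\equiv2$.
\end{lem}
\begin{proof}
By \eqref{vert}, $\frac d{dt}(h-\dot q-\alpha q)=\lambda c-\kappa h$. Hence $W:=V+2\kappa(h-\dot q-\alpha q)$ satisfies
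\[
\dot W=-\Big(\lambda+\frac\kappa2(3h-2)\Big)^2-\frac{\kappa^2}4(2-h)(9h-2)-(r-1)\|\dot\eta\|^2\le0 .
\]
Since $W$ is bounded, Barbalat's lemma gives $h\to2$ as $t\to\pm\infty$. By \eqref{conv}, $(u,\eta,\dot\eta)$ tends to $(-\bar g,2\kappa\bar g,0)$ at both ends. The monotone function $W$ thus has equal limits, so $\dot W\equiv0$ and $h\equiv2$.
\end{proof}

On the other hemisphere the key fact is that $h$ is a nonnegative signal. We use it through the sign of a convolution kernel, in the spirit of \cite{ZF}.

\begin{lem}\label{lem5}
If an entire solution of \eqref{core} has $h<1$ on $[t_0,\infty)$, then $h\to0$ as $t\to\infty$.
\end{lem}
\begin{proof}
Suppose first that $\alpha\ge2$, so that $q\ge0$. The function $U:=V-\kappa(h+\ln c)$ is bounded below on $[t_0,\infty)$. By \eqref{vert} and \eqref{Vdot},
\[
\dot U=-\lambda^2-\kappa qh/c-(r-1)\|\dot\eta\|^2 .
\]
So $\dot\eta$ is square integrable. By repeated use of Barbalat's lemma, all derivatives of $\eta$ tend to zero. Then \eqref{core} gives $\eta+\kappa w\to0$ and $\dot u\to0$. Hence $P_u\bar g\to0$, and $h\to0$ because $c>0$.

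Now let $\alpha<2$. For $0\le h\le1$ one has $1-c^2\ge h^2$, and therefore
\[
\lambda^2+\kappa\lambda h-(\lambda c)^2-\kappa\lambda ch\ge h^2(\lambda^2+\kappa\lambda)\ge-\kappa^2h^2/4 .
\]
Since $\lambda c=\dot h+q$, it follows from \eqref{Vdot} that
\[
-\dot V\ge\Xi(h,q):=(\dot h+q)^2+\kappa h(\dot h+q)-\tfrac14\kappa^2h^2+(r-1)\dot q^2 .
\]
Thus $\int_{t_0}^T\Xi(h,q)\,dt$ is bounded above, uniformly in $T$.

Let $h_T\ge0$ be $h$ multiplied by the trapezoidal cutoff that equals $1$ on $[t_0+1,T-1]$ and $0$ outside $[t_0,T]$, and let $q_T:=\kappa\,\varphi*h_T$. These signals and their first derivatives are bounded uniformly in $T$ and vanish before $t_0$. On $[t_0,T-1]$, the difference $q-q_T$ and its derivative are $O(\ee^{-\alpha(t-t_0)/2})$. After $T$, both $q_T$ and $\dot q_T$ are $O(\ee^{-\alpha(t-T)/2})$. Hence $\int_\R\Xi(h_T,q_T)\,dt\le C_1$ with $C_1$ independent of $T$.

Put $x:=\omega^2$ and $\Delta:=(1-x)^2+\alpha^2x$. By Plancherel's theorem,
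\[
\int_\R\Xi(h_T,q_T)\,dt=\frac{\kappa^2}{2\pi}\int_\R S\,|\widehat{h_T}(\omega)|^2d\omega,\qquad
S=x\Big(\frac{r^2}{\alpha^2}-\frac r\Delta\Big)+\frac{2(1-x)}\Delta-\frac14 .
\]
Expanding shows that
\[
S=\frac94\,\frac{(1-x)^2}\Delta-\frac12+\frac x\Delta\Big(\frac{1-x}\alpha+\frac\alpha2\Big)^2
+\frac x{\alpha^2}\Big((r-1)^2-(r-1)\frac{\alpha^2-2\Delta}{\Delta}\Big).
\]
The last term is nonnegative unless $2\Delta<\alpha^2$. Since $\Delta\ge\alpha^2(1-\alpha^2/4)$, that case requires $\alpha^2>2$. Then $\Delta=1+(\alpha^2-2)x+x^2\ge1$ and $0<\alpha^2-2\Delta\le(\alpha^2-2)(1-2x)$, so $x<1/2$. Minimizing over $r$, the last term is at least
\[
-\frac{x(\alpha^2-2\Delta)^2}{4\alpha^2\Delta^2}\ge-\frac{x(1-2x)^2}4\ge-\frac1{54}.
\]
Using also $\Delta\le(1+x)^2$, we obtain
\[
S\ge\frac94\Big(1-\frac{4x}{(1+x)^2}\Big)-\frac12-\frac1{54}.
\]
The function $4\omega^2/(1+\omega^2)^2$ is the Fourier transform of $\psi(t):=(1-|t|)\ee^{-|t|}$, whose positive part $\psi_+$ has integral $2/\ee$. Because $h_T\ge0$, Young's inequality gives
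\[
\int_\R h_T\,(\psi*h_T)\le\int_\R h_T\,(\psi_+*h_T)\le\frac2\ee\int_\R h_T^2 .
\]
Consequently
\[
C_1\ge\kappa^2\Big(\frac94\Big(1-\frac2\ee\Big)-\frac12-\frac1{54}\Big)\int_\R h_T^2\ge0.07\,\kappa^2\int_{t_0+1}^{T-1}h^2 .
\]
So $h$ is square integrable on $[t_0,\infty)$, and $h\to0$ by Barbalat's lemma.
\end{proof}

To conclude, consider an entire solution of \eqref{err}. If $h\ge1$ at all times, then $u\equiv-\bar g$ by Lemma~\ref{lem4}, and the solution is $E_-$ because $A_0$ is Hurwitz. Otherwise $h(t_0)<1$ for some $t_0$. Then $h<1$ on $[t_0,\infty)$ by Lemma~\ref{lem3}, $w\to0$ by Lemma~\ref{lem5}, and the solution tends to $E_+$.

It follows that the $\omega$-limit set of an arbitrary solution either equals $\{E_-\}$ or contains $E_+$. In the second case the solution converges to $E_+$, since $E_+$ is LES. By Lemma~\ref{lem1}, the first case occurs only for a set of initial conditions of measure zero. \qed

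\end{document}
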